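# Asymptotic Per-Agent Memory for Four-Dimensional Mean-Payoff Guarantees Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic $\mathrm{ATL}^*_{\mathsf{mp}}$, a coalition enforces a temporal objective together with mean-payoff thresholds. For a fixed game with one weight dimension, Najib proved that the worst-case memory is linear in the denominator $b$ of the threshold. That bound measures a joint transducer, which every agent copies. We show that, with four dimensions, no algorithm can provide tight bounds for the memory of the individual agents. Given a game, a coalition of arbitrary size and an integer $g$, it is undecidable whether $b^{1/g+o(1)}$ states per agent suffice. This holds for deterministic concurrent games with perfect information about the state, one opponent, weights in $\{-1,0,1\}$, objective $\mathbf{GF}p$ and thresholds $(0,0,0,-1/b)$. The optimal joint transducer has size $\Theta(b^2)$ in every instance. Our main construction makes the per-agent exponent exceed $1/g$ exactly when a prescribed vector lies outside the closed cone of entropy functions. Undecidability then follows from a theorem of Yashfe. We also give a single game in which the achievable vectors of memory exponents do not form a finite union of polyhedra.

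## 1. Introduction

Alternating-time temporal logic [AHK02] describes what coalitions of agents can enforce. Najib [Naj26] extends it with a modality $\langle\!\langle C\rangle\!\rangle_\Lambda\psi$, which asks for one strategy of $C$ that guarantees both a temporal property $\psi$ and a conjunction $\Lambda$ of mean-payoff bounds. A central question in that work is how memory grows when the game is fixed and the threshold becomes more precise. In one dimension, the worst case is $\Theta(b)$ for thresholds with denominator $b$ [Naj26, Section 8.3].

This bound concerns a transducer that prescribes joint actions. Individual strategies are obtained by giving each agent a copy. Copying can be wasteful, since two agents can sometimes count to $b$ with about $\sqrt b$ states each. We study how far a tight analysis can be carried when memory is measured per agent and several dimensions are allowed. It is enough to consider the formulae

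$$
\varphi_b=\langle\!\langle C\rangle\!\rangle_{\mathit{mp}_1\ge0\,\wedge\,\mathit{mp}_2\ge0\,\wedge\,\mathit{mp}_3\ge0\,\wedge\,\mathit{mp}_4\ge-1/b}\ \mathbf{GF}p,
\qquad b=1,2,\dots
$$

For any one $b$ that admits a finite-memory strategy, the least number of states per agent can be computed by exhaustive search. Its growth with $b$, however, encodes the whole theory of linear inequalities for Shannon entropy.

**Contributions.** We establish the following results.

1. *Storage games.* We turn a distributed storage problem with two sources into a four-dimensional game (Section 4). Codes yield strategies with small private memories, and such strategies yield approximate codes (Section 5). The main device is a timing task that forces all agents to forget almost everything at once.

2. *Entropy and memory.* For each suitably scaled set function $h$, we obtain a game and a memory budget for every agent. The additional exponent that the agents need is the distance from $h$ to the closed entropy cone, up to a factor depending only on the number of agents (Theorem 6.2).

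3. *Undecidability.* Given a game, a coalition and an integer $g$, it is undecidable whether $\varphi_b$ can be enforced with $b^{1/g+o(1)}$ states per agent (Corollary 7.2). The number of agents is part of the input.

4. *Memory trade-offs.* In one fixed game with a coalition of 74 agents, the achievable vectors of memory exponents do not form a finite union of polyhedra (Theorem 7.4).

Table 1 compares the two measures of memory.

*Table 1. Memory needed for $\varphi_b$ in the game built from $h$ (Theorem 7.1).*

| | Joint transducer | Largest private transducer |
|---|---|---|
| $h$ in the closed entropy cone | $\Theta(b^2)$ | $b^{1/g+o(1)}$ |
| $h$ outside it | $\Theta(b^2)$ | $\Omega(b^{1/g+\gamma})$ for some $\gamma>0$ |

**Related work.** Beyond [Naj26], finite-memory strategies for multi-dimensional objectives are studied in [VCD+15, CRR14, JLS15]. In particular, [CRR14] gives exponential upper and lower bounds in the presence of a parity condition. These works have a single protagonist, so their bounds concern joint memory. Vester [Ves13] studies ATL with a given bound on each agent's transducer, without mean payoffs. Entropy has been used to analyse automata playing repeated games [NO99, GHP16]. The undecidability of distributed synthesis [PR90] relies on agents receiving different observations, whereas our agents all see the same history.

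Our storage problems are instances of the distributed source coding model of Yeung and Zhang [YZ99]. Section 6 adapts several ideas from coding theory. Testing an entropy function by an upper and a lower bound for each subset comes from Chan and Grant [CG08]. Additive masks are used to turn dependencies into decoding demands in [ESG10], and type classes are used to realise entropy functions in [CY02]. Two sources are also known to capture general network coding problems [KATW18]. Our contribution is to force such coding problems by long-run objectives in a finite game.

Undecidability results for exact entropy constraints appear in [Li23, KY22]. We use Yashfe's later theorem on limits of entropy functions [Yas25], and only for Corollary 7.2.

## 2. A motivating example

We first illustrate how memory can be shared and how a game can erase it.

**Example 2.1 (Shared maintenance).** Two robots operate a machine. The state $\mathit{work}$ has weight $1$. The state $\mathit{service}$ has weight $0$ and label $p$, and leads to $\mathit{work}$. At $\mathit{work}$, each robot chooses a bit, and the play moves to $\mathit{service}$ exactly when both choose $1$. The robots must enforce $\mathbf{GF}p$ with mean payoff at least $1-1/b$.

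Some stay at $\mathit{work}$ must last at least $b-1$ steps. The pair of memory states cannot repeat during a stay, so joint memory $b-1$ is necessary. Now let $a=\lceil\sqrt b\rceil$. The robots can count visits to $\mathit{work}$ modulo $a$ and $a+1$ respectively, each choosing $1$ when its count reaches zero. Service then occurs after every $a(a+1)$ visits. Hence $\Theta(\sqrt b)$ states per robot are necessary and sufficient.

Suppose next that several pairs must request service in the same step, without seeing one another's bits. Each pair must then measure the whole interval. If its memory is barely large enough for this, almost nothing it knew beforehand survives.

In our games, the opponent creates two debts and chooses a group of agents to repay one of them. Ordinarily a wrong repayment is harmless, because it can be corrected later. We therefore follow the repayment by the timing task. The coalition cannot remember its error, so the chosen group must have known the debt almost exactly.

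## 3. Models and measures

We write $[n]=\{1,\dots,n\}$. Logarithms have base $2$, and asymptotic notation refers to $b\to\infty$ with the game fixed.

### 3.1. Games and memory

We use the weighted concurrent game structures of [Naj26]. A game has finitely many states, including an initial state. At each state every agent chooses from a finite non-empty set of actions, and the action profile determines the successor. States carry labels and integer weight vectors. For a play, $\mathit{mp}_j$ is the limit inferior of the average weight in dimension $j$, and $\mathbf{GF}p$ means that $p$ holds infinitely often.

A finite-memory strategy of agent $i$ is a transducer $(Q_i,q_i^0,\delta_i,\tau_i)$. At game state $s$ with memory $q$, the agent plays $\tau_i(q,s)$ and updates its memory to $\delta_i(q,s)$. Thus agents observe states, but do not directly observe one another's actions or memories.

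A *witness for $b$* is a tuple of transducers for $C$ that enforces the requirements of $\varphi_b$ from the initial state. Our upper bounds hold against all opponents. Our lower bounds use only finite-memory opponents.

**Definition 3.1.** The *per-agent memory* $\mathrm{pm}(b)$ is the minimum of $\max_{i\in C}|Q_i|$ over all witnesses for $b$. The *joint memory* $\mathrm{jm}(b)$ is the least size of a single transducer that enforces the same requirements by prescribing joint actions.

A witness is *within* $\alpha\in\mathbb R_{\ge0}^C$ if $|Q_i|\le b^{\alpha_i}$ for all $i$. The *memory region* consists of the vectors $\alpha$ such that, for every $\delta>0$, every sufficiently large $b$ has a witness within $\alpha+\delta$. Here $\delta$ is added to every coordinate.

### 3.2. Entropy functions

Random variables $Y_1,\dots,Y_n$ with finite ranges have the *entropy function* $I\mapsto H(Y_I)$, where $Y_I=(Y_i)_{i\in I}$ for $I\subseteq[n]$. Let $\Gamma_n$ be the closure of the set of these functions. Its members are called *almost entropic*. All set functions below vanish at $\emptyset$. We use three known results.

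- **(E1)** $\Gamma_n$ is a convex cone [ZY97].
- **(E2)** No algorithm decides, given $n$ and $h:2^{[n]}\to\mathbb Z_{\ge0}$, whether $h\in\Gamma_n$ [Yas25].
- **(E3)** The cone $\Gamma_4$ is not polyhedral [Mat07].

For any further finite random variable $A$, the function $I\mapsto H(Y_I\mid A)$ is an average of entropy functions. By (E1), all its non-negative multiples lie in $\Gamma_n$.

## 4. Storage games

### 4.1. Storage problems

**Definition 4.1.** A *storage problem* consists of a finite set $J$ of *nodes* and a set of *tests* $(Z,c)$, where $\emptyset\ne Z\subseteq J$ and $c\in\{1,2\}$. Both values of $c$ must occur.

A *code* consists of a finite alphabet $\Sigma$ and maps $f_j:\Sigma^2\to\Omega_j$ to finite sets, for $j\in J$. For every test $(Z,c)$, the tuple $(f_j(x_1,x_2))_{j\in Z}$ must determine $x_c$.

**Definition 4.2.** A *layout* for a storage problem is a finite set $C$ of agents, partitioned into non-empty *teams*. There are four counting teams $T_1,\dots,T_4$, and one further team for each node. The team of node $j$ has a designated non-empty subset $C_j$ of *keepers*. We write $k=|C|$, $r=|J|+4$ and $C_Z=\bigcup_{j\in Z}C_j$.

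A vector $\alpha\in\mathbb R^C_{\ge0}$ is *balanced* if its entries sum to $1$ over every team. It *induces* the rates $\beta_j=\sum_{i\in C_j}\alpha_i$.

### 4.2. The construction

Fix a storage problem and a layout. The *storage game* is played by $C$ and one opponent.

Each state has an *effect* $\Delta\in\{0,\pm e_1,\pm e_2\}\subseteq\mathbb Z^2$ and a *fee* $\kappa\in\{0,1\}$, both zero unless specified. Its weight is

$$(\Delta_1,\ \Delta_2,\ -\Delta_1-\Delta_2,\ -\kappa).$$

We call the two accumulated effects the *debts*, and write $\bar c=3-c$. At certain states the members of a team each choose a bit. The team *rings* if all of them choose $1$. Agents not mentioned at a state have a single action there.

The game uses two gadgets. Neither contains a state labelled $p$ or a choice for the opponent.

- *Drain.* A drain for debt $c$ has two states. At its entry state, the play exits if $T_c$ rings. Otherwise it moves to a state with effect $-e_c$ and then returns to the entry. We use two copies for each $c$, called $\mathrm{Drain}_c$ and $\mathrm{Drain}'_c$.

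- *Talk.* At the entry state of $\mathrm{Talk}(B,c)$, each agent in $B$ chooses one of $\mathit{pass},0,1,\mathit{repay},\mathit{exit}$. The choice of the lowest-numbered agent who does not pass is carried out. If all pass, the play stays at the entry. The choices $0$, $1$ and $\mathit{repay}$ lead to three distinct states, each of which returns to the entry. The state for $\mathit{repay}$ has effect $-e_c$. The choice $\mathit{exit}$ leaves the gadget. The gadget $\mathrm{Talk}(B)$ is the same without $\mathit{repay}$.

Table 2 completes the definition. The initial state is $\mathit{init}$, and $p$ holds exactly at $\mathit{init}$, $\mathit{hub}_1$ and $\mathit{hub}_2$.

*Table 2. The storage game, with $c\in\{1,2\}$. For a gadget, the last column gives the destination on exit.*

| State or gadget | Effect or fee | Successor |
|---|---|---|
| $\mathit{init}$ | | $\mathit{ask}$ |
| $\mathit{ask}$ | | the opponent chooses $\mathit{inc}_1$, $\mathit{inc}_2$ or $\mathrm{Talk}(C)$ |
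| $\mathit{inc}_c$ | $+e_c$ | $\mathit{fee}$ if $T_c$ rings, otherwise $\mathit{ask}$ |
| $\mathit{fee}$ | fee $1$ | $\mathrm{Drain}_1$ |
| $\mathrm{Drain}_1$ | | $\mathrm{Drain}_2$ |
| $\mathrm{Drain}_2$ | | $\mathit{init}$ |
| $\mathrm{Talk}(C)$ | | $\mathit{pick}$ |
| $\mathit{pick}$ | | the opponent chooses $\mathrm{Talk}(C_Z,c)$ for a test $(Z,c)$ |
| $\mathrm{Talk}(C_Z,c)$ | | $\mathrm{Drain}'_{\bar c}$ |
| $\mathrm{Drain}'_{\bar c}$ | | $\mathit{hub}_c$ |
| $\mathit{hub}_c$ | | the opponent chooses $\mathit{init}$ or $\mathit{wait}_c$ |
| $\mathit{wait}_c$ | $+e_{\bar c}$ | $\mathit{wait}_c$ if no team rings, $\mathit{fee}_c$ if all teams ring, otherwise $\bot$ |
| $\mathit{fee}_c$ | fee $1$ | $\mathrm{Drain}'_{\bar c}$ |
| $\bot$ | | $\bot$ |

The state $\mathit{wait}_c$ is the timing task of Section 2. The opponent can repeat it as often as it likes, and debt $c$ cannot change in the meantime.

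## 5. Memory requirements

Throughout this section we fix a storage game.

### 5.1. From codes to strategies

**Proposition 5.1.** Let $\alpha$ be balanced and induce $\beta$, and let $0\le\delta<\delta'$. Suppose that there are codes with arbitrarily large $\Sigma$ satisfying $|\Omega_j|\le|\Sigma|^{\beta_j+\delta}$ for all $j$. Then every sufficiently large $b$ has a witness within $\alpha+\delta'$.

*Proof.* We describe two ways of storing numbers, and then the strategies.

*Counters.* By Bertrand's postulate, there are distinct primes $p_i>b^{\alpha_i}$, for $i\in C$, with $p_i=O(b^{\alpha_i})$. Their product over any team exceeds $b$. A team stores a number in $\{0,\dots,b\}$ by having each member $i$ store its residue modulo $p_i$. Increments and decrements need no communication. To ring exactly when the number equals a given $v\in\{0,\dots,b\}$, each member chooses $1$ when its residue agrees with that of $v$.

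*Coded storage.* Put $\theta=(\delta+\delta')/2$, and fix one of the codes with $|\Sigma|^{\theta-\delta}\ge2$. Give each keeper $i$ an alphabet of size

$$\lceil|\Sigma|^{\alpha_i+\delta}\rceil\le|\Sigma|^{\alpha_i+\theta}.$$

Since $C_j$ is non-empty, $\Omega_j$ embeds into the product of the alphabets of its keepers.

Identify $\Sigma$ with the digits in base $|\Sigma|$, and let $L$ be least with $|\Sigma|^L>b$. To store two numbers, apply $f_j$ to their pair of digits at each of the $L$ positions, and divide the result among $C_j$. Each keeper thus holds $L$ symbols.

*Strategies.* Both debts will be zero at every state labelled $p$, where all stored numbers are reset to zero. In a talk gadget, agents announce information bit by bit in a fixed order, while the others pass.

1. At $\mathit{inc}_c$, both $T_c$ and $T_{c+2}$ increment their counters, and $T_c$ rings if the new value is $b$. In either drain for debt $c$, the team $T_c$ counts down and rings at zero.

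2. In $\mathrm{Talk}(C)$, the following is done for $c=1,2$. The members of $T_{c+2}$ announce whether their residues are zero. If they are not all zero, that team decrements its counter, the keepers add one to stored number $c$, and the step repeats.

   To add one, the keepers announce their symbols at the lowest position. Both digits can be decoded, since both sources occur in tests. The keepers overwrite this position with the symbols of the new pair of digits, and continue to the next position if there is a carry. Once both debts have been stored, the coalition exits. The teams $T_1$ and $T_2$ retain their counters.

3. In $\mathrm{Talk}(C_Z,c)$, the agents in $C_Z$ announce their symbols position by position. This reveals the digits of number $c$. If all digits are zero, they exit. Otherwise they locate the lowest non-zero digit, subtract one from the number, play $\mathit{repay}$ and repeat.

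   At each position changed by the subtraction, they store the symbols for the new digit of number $c$, taking the other digit to be $0$. Their symbols therefore still determine number $c$. The team $T_{\bar c}$ still holds the other debt, and repays it in the ensuing drain.

4. At $\mathit{wait}_c$, every team counts the visits and rings at the $b$-th visit. The team $T_{\bar c}$ then repays this debt in the drain.

*Correctness.* Both debts remain in $[0,b]$, so the first three mean payoffs are zero. Each fee is preceded by at least $b$ increments since the previous fee or the start of the play. Hence $\mathit{mp}_4\ge-1/b$. Every phase terminates and $\bot$ is never reached, so $\mathbf{GF}p$ holds.

*Memory.* Agent $i$ holds either a residue or $L$ symbols, which takes $O(b^{\alpha_i+\theta})$ states. It also holds the current instruction, a position among the $L$ available, and a buffer for the announcements at one position. The code is fixed, so this control has $O(L)$ states. The total is $O(b^{\alpha_i+\theta}\log b)$, which is at most $b^{\alpha_i+\delta'}$ for large $b$. ∎

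### 5.2. From strategies to approximate codes

Fix $b>20$ and any witness for $b$. Put $m_i=|Q_i|$ and $\ell=\lfloor b/5\rfloor$, so that $4+4\ell<b$.

A *configuration* is a game state together with the memory states of all agents in $C$. Consider the finite graph of reachable configurations, with an edge for each choice of the opponent. A finite-memory opponent can reach and repeat any closed walk in this graph. Consequently every closed walk of positive length

- visits a state labelled $p$;
- has total effect zero, by the first three thresholds;
- has length at least $b$ times its total fee, by the fourth threshold.

In particular, $\bot$ is unreachable, and the play leaves every gadget and every state $\mathit{wait}_c$ that it enters.

Fix a strongly connected component $\mathcal B$ with no outgoing edges. It contains a configuration at a state labelled $p$. By Table 2, it therefore contains configurations at $\mathit{init}$ and at both hubs.

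All closed walks in $\mathcal B$ have effect zero. Hence there is a map $y=(y_1,y_2):\mathcal B\to\mathbb Z^2$ such that

$$y(x')=y(x)+\Delta(x)\qquad\text{for every edge }x\to x'\text{ of }\mathcal B,$$

where $\Delta(x)$ is the effect of the game state of $x$. Thus a configuration in $\mathcal B$ determines both debts, up to a fixed offset.

**Lemma 5.2 (Long rounds).**

1. There is a configuration $x_0\in\mathcal B$ at $\mathit{init}$ from which no sequence of at most $\ell$ successive choices of $\mathit{inc}_1$ or $\mathit{inc}_2$ leads to $\mathit{fee}$.
2. Start from any configuration in $\mathcal B$ at $\mathit{hub}_c$, and let the opponent always choose $\mathit{wait}_c$. Then some stay at $\mathit{wait}_c$ lasts more than $\ell$ steps.

*Proof.* (1) Suppose not. From every configuration in $\mathcal B$ at $\mathit{init}$, the opponent can then cause a fee within $\ell$ increments. The play returns to $\mathit{init}$ through the drains. Such a round, with $a$ increments and $a'$ decrements, has length $4+2a+2a'$.

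Concatenating these rounds eventually gives a closed walk consisting of $t\ge1$ rounds. Its effect is zero, so it has equally many increments and decrements, at most $t\ell$ of each. Its length is at most $t(4+4\ell)<tb$, but its total fee is $t$. This is a contradiction.

(2) A round from $\mathit{hub}_c$ to $\mathit{hub}_c$, with $a$ visits to $\mathit{wait}_c$ and $a'$ decrements, has length $3+a+2a'$ and fee $1$. If always $a\le\ell$, the same argument gives a closed walk with fee $t$ and length at most $t(3+3\ell)<tb$. ∎

Let $E_c$ be the set of values of $y_c$ on the configurations in $\mathcal B$ at $\mathit{hub}_c$. These are the amounts that can remain after a test of debt $c$.

**Lemma 5.3 (Forgetting).** Every team $T$ satisfies $\prod_{i\in T}m_i\ge\ell$. Moreover,

$$|E_c|\le\ell^{-r}\prod_{i\in C}m_i\qquad(c=1,2).$$

*Proof.* Fix $c$ and a team $T$. While the play stays at $\mathit{wait}_c$, the tuple of memory states of $T$ evolves by the map

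$$F\bigl((q_i)_{i\in T}\bigr)=\bigl(\delta_i(q_i,\mathit{wait}_c)\bigr)_{i\in T}.$$

Whether $T$ rings depends only on this tuple. Call a tuple $v$ *late* if there is a sequence $v_1,\dots,v_\ell=v$, with $v_{t+1}=F(v_t)$, in which exactly the last tuple rings.

The tuples in such a sequence are distinct, because they take different numbers of steps to ring for the first time. Sequences ending in different late tuples are disjoint, because a tuple determines its first ringing iterate. Hence $T$ has at most $\ell^{-1}\prod_{i\in T}m_i$ late tuples.

Now take $z\in E_c$ and a configuration at $\mathit{hub}_c$ with $y_c=z$. By Lemma 5.2(2), the opponent can reach a stay at $\mathit{wait}_c$ of more than $\ell$ steps without changing $y_c$. No team rings before the last step of this stay, and all teams ring at that step. In the configuration at the last step, the tuple of every team is therefore late.

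In particular every team has a late tuple, which proves the first claim. The configuration at the last step determines $z$. Multiplying the bounds for the $r$ teams proves the second claim. ∎

**Proposition 5.4.** There are finite random variables $A_1$, $A_2$ and $(R_j)_{j\in J}$ with the following properties.

1. $A_1$ and $A_2$ are independent and uniform on $\{0,\dots,\lfloor\ell/2\rfloor\}$.
2. $H(R_j)\le\sum_{i\in C_j}\log m_i$ for every node $j$.
3. $H(A_c\mid R_Z)\le\sum_{i\in C}\log m_i-r\log\ell$ for every test $(Z,c)$.

*Proof.* Choose $A_1,A_2$ as in (1). From the configuration $x_0$ of Lemma 5.2, let the opponent choose $\mathit{inc}_1$ exactly $A_1$ times, then $\mathit{inc}_2$ exactly $A_2$ times, and then $\mathrm{Talk}(C)$. No fee interrupts this sequence, since $A_1+A_2\le\ell$. Let $R_j$ be the tuple of memory states of $C_j$ on arrival at $\mathit{pick}$. This gives (2).

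Suppose that the opponent now selects $(Z,c)$. Inside $\mathrm{Talk}(C_Z,c)$, only the agents in $C_Z$ affect the game state, and their transducers read only that state. The number of repayments is therefore a function $D(R_Z)$. On arrival at $\mathit{hub}_c$ we have

$$y_c(x_0)+A_c-D(R_Z)\in E_c.$$

Given $R_Z$, the variable $A_c$ thus has at most $|E_c|$ possible values. Lemma 5.3 gives (3). ∎

### 5.3. Joint memory

The storage problem has no influence on the order of the joint memory.

**Proposition 5.5.** In every storage game, every $b\ge1$ has a witness, and $\mathrm{jm}(b)=\Theta(b^2)$.

*Proof.* A joint transducer stores both debts, using $(b+1)^2$ states. It makes the teams ring at the same moments as in Proposition 5.1. It exits $\mathrm{Talk}(C)$ at once, and in $\mathrm{Talk}(C_Z,c)$ it repays debt $c$ and exits. The correctness argument is unchanged. Giving each agent a copy yields a witness.

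Conversely, give each agent a copy of any successful joint transducer, and apply Lemma 5.2(1). From $x_0$, the opponent can reach configurations at $\mathit{ask}$ with $(\lfloor\ell/2\rfloor+1)^2$ different values of $y$. All copies are always in the same state, so the joint transducer has at least that many states. ∎

## 6. Encoding entropy functions

Fix $n\ge1$ and put $u=1/(n+1)$. The storage problem $\mathcal S_n$ has nodes $X_i$ for $i\in[n]$, nodes $V_I$ for $I\subseteq[n]$, and nodes $U_I$ for $\emptyset\ne I\subseteq[n]$. Writing $X_I=\{X_i:i\in I\}$, its tests are

$$
(X_I\cup\{V_I\},\,1)\quad(I\subseteq[n]),
\qquad
(X_I\cup\{V_\emptyset,U_I\},\,2)\quad(I\neq\emptyset).
$$

For $h:2^{[n]}\to[0,u]$, define rates $\beta(h)$ by

$$\beta_{X_i}=u,\qquad\beta_{V_I}=1-u|I|+h(I),\qquad\beta_{U_I}=1-h(I).$$

All these rates lie in $(0,1]$.

**Lemma 6.1.** Let $h\in\Gamma_n$ have values in $[0,u]$, and let $\delta>0$. Then $\mathcal S_n$ has codes with arbitrarily large $\Sigma$ satisfying $|\Omega_j|\le|\Sigma|^{\beta_j(h)+\delta}$ for all $j$.

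*Proof.* Fix $\varepsilon>0$. Choose $Y_1,\dots,Y_n$ with rational joint probabilities and $|H(Y_I)-h(I)|<\varepsilon$ for all $I$. Let $t$ be a large common multiple of the denominators.

Let $S$ be the set of $n\times t$ arrays whose columns have exactly this joint distribution as their empirical distribution. For $z\in S$, write $z_I$ for its rows indexed by $I$, and put $S_I=\{z_I:z\in S\}$.

Column permutations act transitively on $S$. Hence $S_I$ consists of all arrays with the empirical distribution of $Y_I$, and each has exactly $|S|/|S_I|$ extensions in $S$. The number $|S_I|$ is a multinomial coefficient, so Stirling's formula gives, for large $t$,

$$\bigl|\log|S_I|-t\,h(I)\bigr|\le\varepsilon t\qquad\text{for all }I.$$

Put $K=\lceil2^{t(u+\varepsilon)}\rceil\ge|S|$ and $\Sigma=\mathbb Z_K^{n+1}$. Identify each $S_{\{i\}}$ with a subset of $\mathbb Z_K$. Fix a map $\zeta:\Sigma\to S$ whose fibres have size at most $\lceil|\Sigma|/|S|\rceil\le2|\Sigma|/|S|$.

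For sources $x_1=(a_1,\dots,a_{n+1})$ and $x_2$, let $z=\zeta(x_2)$. The nodes store the following data.

- $X_i$ stores $a_i+z_i\in\mathbb Z_K$.
- $V_I$ stores $z_I$ and all $a_i$ with $i\in[n+1]\setminus I$.
- $U_I$ stores the index of $x_2$ in a fixed enumeration of $\{x\in\Sigma:\zeta(x)_I=z_I\}$.

From $X_I$ and $V_I$, one recovers $x_1$ by subtraction. From $X_I$ and $V_\emptyset$, one recovers $z_I$, after which $U_I$ determines $x_2$. Thus every test is met.

The alphabets have sizes at most $K$, $K^{n+1-|I|}|S_I|$ and $2|\Sigma|/|S_I|$ respectively. We have $K=|\Sigma|^u$ and $\log|\Sigma|=t(1+(n+1)\varepsilon)+o(1)$ as $t\to\infty$. Therefore

$$\frac{\log|\Omega_j|}{\log|\Sigma|}\le\beta_j(h)+O(\varepsilon)+o(1),$$

where the implied constant depends only on $n$. Choose $\varepsilon$ small and then $t$ large. ∎

**Theorem 6.2 (Entropy and memory).** Let $h:2^{[n]}\to[0,u]$, and let $\eta$ be its distance from $\Gamma_n$ in the maximum norm. Consider a storage game for $\mathcal S_n$ with $k$ coalition agents, and a balanced vector $\alpha$ inducing $\beta(h)$.

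1. If $\delta>2\eta$, every sufficiently large $b$ has a witness within $\alpha+\delta$.
2. If $0\le\delta<\eta/(4k)$, only finitely many $b$ have a witness within $\alpha+\delta$.

*Proof. Upper bound.* Take $h'\in\Gamma_n$ at distance $\eta$ from $h$, and put $h''=\frac{u}{u+\eta}h'$. By (E1), $h''\in\Gamma_n$. It has values in $[0,u]$ and is at distance at most $2\eta$ from $h$. Thus $\beta(h'')\le\beta(h)+2\eta$. Apply Lemma 6.1 to $h''$, and then Proposition 5.1.

*Lower bound.* Suppose that infinitely many $b$ have a witness within $\alpha+\delta$, and apply Proposition 5.4 to these witnesses. We denote each variable $R_j$ by the name of its node, and write $\hat H=H/\log b$.

Since $\sum_{i\in C}\alpha_i=r$ and $\log\ell=\log b-O(1)$, we obtain

$$
\hat H(A_1)=\hat H(A_2\mid A_1)=1-o(1),\qquad
\hat H(A_c\mid R_Z)\le k\delta+o(1)
$$

for every test $(Z,c)$. The sets of keepers are disjoint, so also $\hat H(R_Z)\le\sum_{j\in Z}\beta_j+k\delta$ for every set $Z$ of nodes.

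The rates of $X_I$ and $V_I$ sum to $1+h(I)$. The first family of tests therefore gives

$$
\begin{aligned}
\hat H(X_I,V_I\mid A_1)
&=\hat H(X_I,V_I)+\hat H(A_1\mid X_I,V_I)-\hat H(A_1)\\
&\le h(I)+2k\delta+o(1).
\end{aligned}
$$

In particular, $\hat H(X_I\mid A_1)\le h(I)+2k\delta+o(1)$ and $\hat H(V_\emptyset\mid A_1)\le2k\delta+o(1)$.

For $I\ne\emptyset$, the second family gives

$$
\begin{aligned}
1-o(1)=\hat H(A_2\mid A_1)
&\le\hat H(X_I\mid A_1)+\hat H(V_\emptyset\mid A_1)+\hat H(U_I)+\hat H(A_2\mid X_I,V_\emptyset,U_I)\\
&\le\hat H(X_I\mid A_1)+1-h(I)+4k\delta+o(1).
\end{aligned}
$$

Thus the function $I\mapsto\hat H(X_I\mid A_1)$ is within $4k\delta+o(1)$ of $h$. It belongs to $\Gamma_n$ by (E1). Letting $b\to\infty$ gives $\eta\le4k\delta$, a contradiction. ∎

## 7. Undecidability and memory trade-offs

We apply Theorem 6.2 to two layouts. The first gives all agents the same budget. The second keeps the game fixed and varies the budgets.

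### 7.1. Equal budgets

**Theorem 7.1.** From $h:2^{[n]}\to\mathbb Z_{\ge0}$ one can compute a game with weights in $\{-1,0,1\}^4$, a coalition containing all agents but one, and an integer $g$, such that the following hold.

1. Every $b\ge1$ has a witness, and $\mathrm{jm}(b)=\Theta(b^2)$.
2. If $h\in\Gamma_n$, then $\mathrm{pm}(b)=b^{1/g+o(1)}$.
3. If $h\notin\Gamma_n$, there is $\gamma>0$ such that $\mathrm{pm}(b)>b^{1/g+\gamma}$ for all sufficiently large $b$.

*Proof.* Put $g=(n+1)\max\{1,\max_Ih(I)\}$. Then $h/g$ has values in $[0,u]$, and each number $g\beta_j(h/g)$ is an integer between $1$ and $g$. Take the layout for $\mathcal S_n$ in which every team has $g$ agents and node $j$ has $g\beta_j(h/g)$ keepers. The constant vector $\alpha_i=1/g$ is balanced and induces $\beta(h/g)$.

Item (1) is Proposition 5.5. By (E1), $h\in\Gamma_n$ if and only if $h/g\in\Gamma_n$. In that case Theorem 6.2(1) gives $\mathrm{pm}(b)\le b^{1/g+o(1)}$, and Lemma 5.3 gives $\mathrm{pm}(b)\ge\lfloor b/5\rfloor^{1/g}$ for $b>20$. This proves (2). Otherwise $h/g$ has positive distance from the closed set $\Gamma_n$, and Theorem 6.2(2) proves (3). ∎

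**Corollary 7.2.** Given a four-dimensional game, a coalition and an integer $g$, it is undecidable whether

$$\limsup_{b\to\infty}\frac{\log\mathrm{pm}(b)}{\log b}\le\frac1g.$$

This remains true with one opponent, weights in $\{-1,0,1\}$, and the promise that every $b$ has a witness and $\mathrm{jm}(b)=\Theta(b^2)$.

*Proof.* Theorem 7.1 reduces the problem in (E2) to this one. ∎

**Example 7.3.** On subsets of $[4]$, let $h$ be $2$ on singletons, $3$ on pairs other than $\{1,2\}$, and $4$ on all remaining non-empty sets. This function is monotone and submodular, so it satisfies all Shannon inequalities. However, entropy functions also satisfy the inequality of Zhang and Yeung [ZY98],

$$2I(Y_3;Y_4)\le I(Y_1;Y_2)+I(Y_1;Y_3,Y_4)+3I(Y_3;Y_4\mid Y_1)+I(Y_3;Y_4\mid Y_2),$$

where $I(\cdot\,;\cdot)$ denotes mutual information. For $h$ it reads $2\le1$, so $h\notin\Gamma_4$. Theorem 7.1 gives an explicit game with 39 teams of 20 agents in which $b^{1/20+o(1)}$ states per agent do not suffice. Conversely, by item (2), this memory bound implies that the Shannon inequalities do not describe $\Gamma_4$.

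### 7.2. Unequal budgets

For pure multi-mean-payoff objectives, the enforceable threshold vectors form a finite union of polyhedra [BR15]. Memory regions need not have this form.

**Theorem 7.4.** For every $n$ there are a storage game and an injective affine map $h\mapsto\alpha(h)$ such that, for all $h:2^{[n]}\to[0,u]$,

$$\alpha(h)\text{ lies in the memory region}\iff h\in\Gamma_n.$$

For $n=4$, the coalition has 74 agents and the memory region is not a finite union of polyhedra.

*Proof.* Let the four counting teams be singletons with budget $1$. For each node $j$ of $\mathcal S_n$, take a team of two agents: a keeper with budget $\beta_j(h)$ and a partner with budget $1-\beta_j(h)$. The game does not depend on $h$. These budgets form a balanced vector $\alpha(h)$ inducing $\beta(h)$, and Theorem 6.2 gives the equivalence.

For $n=4$ there are $4+16+15=35$ nodes, and hence 74 agents. Suppose that the memory region were a finite union of polyhedra. Taking its preimage under $\alpha$, the same would hold for

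$$P=\{h\in\Gamma_4:h(I)\le u\text{ for all }I\}.$$

Since $P$ is compact and convex, it would be a polytope. But $P$ generates the cone $\Gamma_4$, contradicting (E3). ∎

## 8. Concluding remarks

The tight analysis of memory in [Naj26] has no effective counterpart for per-agent memory in four dimensions. In our games, the requirements are always enforceable and joint memory is always quadratic. Deciding how well that memory can be divided is nevertheless as hard as recognising limits of entropy functions.

The reduction uses an unbounded number of agents, and it uses simultaneous hidden choices in the timing task. It does not settle the problem for a fixed coalition size, for turn-based games, or for fewer than four dimensions. Corollary 7.2 concerns exact comparison of the exponent with a rational number. Whether the exponent can be approximated to arbitrary precision is left open.
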